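\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Robust High Dimensional Nonlinear Regression\\ and Noise Sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

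\begin{abstract}
We study regression on $k$ unknown variables out of $p$ when an adversary may overwrite $n_1$ of the $n$ entries in \emph{every column} of the data. Chen, Caramanis and Mannor introduced this model and showed that linear regression survives nearly $n/\sqrt k$ corruptions per column. For general nonlinear models, existing techniques stop at $n/k$, where every row can be damaged. We show that linearity is not needed. For a known design with independent coordinates, polynomials of any fixed degree can be estimated with $n_1$ of order $n/\sqrt k$, and this order is optimal. We also determine, up to constants, which pairs of polynomials the adversary can confuse. This gives the support recovery threshold of every individual polynomial; for dense interactions it is about $n/k$. Finally, we identify the property behind the $n/\sqrt k$ law. A transitive Boolean function can be erased from the data with $o(n/\sqrt k)$ corruptions per column \emph{if and only if it is noise sensitive}. The underlying inequality extends the Benjamini--Kalai--Schramm criterion to a necessary and sufficient condition for all Boolean functions, monotone or not. The results are statistical: our estimator does not run in polynomial time.
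\end{abstract}

\section{Introduction}

When thousands of variables are recorded for each subject, few records are entirely correct. A natural assumption is instead that each \emph{variable} is recorded correctly most of the time. Chen, Caramanis and Mannor \cite{ccm} formalized this as \emph{distributed corruption}: an adversary inspects the data and replaces $n_1$ entries in each column. They asked how large $n_1$ can be before regression becomes impossible. For a linear model with $k$ coefficients of comparable size, their algorithm tolerates order $n/(\sqrt k\log p)$. This is far above $n/k$, the level at which the adversary can already place an error among the relevant entries of every row.

Their argument is tied to linearity. A linear model can be recovered from two columns at a time, and in two columns most rows are clean. In applications such as genetics, however, variables interact. A polynomial of degree $t$ may spread its variance over about $k^t$ monomials, each too weak to be seen through the corruption. One must then examine many columns at once, and no clean row remains. It is therefore unclear whether $n/\sqrt k$ is a special feature of linear models or a general law of this corruption model.

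We show that it is a general law, and we find its exact scope. The difficulty is one of stability. At a typical point, changing one entry moves a normalized polynomial with evenly spread influences by about $1/\sqrt k$. But the adversary leaves the typical points, and far fewer than $\sqrt k$ changes can move the polynomial by a constant. We prove that every such polynomial is close in $L^2$ to a function that moves by $O(1/\sqrt k)$ per entry at \emph{every} point. Correlations with these functions can be estimated even if all rows are damaged.

{\bf Paper Contributions:} Let $\eps=n_1/n$.
\begin{enumerate}
\item We give an estimator whose error for polynomials of any fixed degree depends on the corruption only through $\eps\sqrt k$ (Theorem \ref{thm:main}). It satisfies an oracle inequality, so it also covers all functions that are well approximated by such polynomials. The order $n/\sqrt k$ is optimal, with no logarithmic gap (Theorem \ref{thm:converse}). Correlated Gaussian designs cost at most a factor $\sqrt{\log k}$.
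\item We show that two polynomials can be told apart precisely when some set $U$ of variables explains an amount of order $\eps^2|U|$ of the squared norm of their difference, measured in units of the response. This determines the support recovery threshold of each polynomial (Corollary \ref{cor:support}).
\item For an arbitrary binary response on the cube, we prove dimension-free upper and lower bounds on the cost of erasing the signal, in terms of the Fourier spectrum (Theorem \ref{thm:bks}). They characterize noise sensitivity and contain the theorem of Benjamini, Kalai and Schramm \cite{bks}. We also show that transitive Boolean functions are stable under random noise exactly when their values can be decoded after order $\sqrt k$ adversarial bit flips.
\end{enumerate}

\section{Problem Setup}

The authentic data are $n$ independent copies $(x_i,y_i)$ of a pair $(x,y)\in\R^p\times\R$. The law of $x$ is a known product measure $\mu=\mu_1\otimes\dots\otimes\mu_p$. The regression function is $m(x)=\E[y\mid x]$. We assume $\|y\|_q\le R$ for known $q\in[2,\infty]$ and $R$. The noise $y-m(x)$ is otherwise arbitrary, and its law may depend on $x$.

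\begin{defn}[Distributed Corruption]
A possibly randomized adversary sees the authentic data and changes at most $n_1\ge1$ entries in each of the $p+1$ columns, including the response. We observe the resulting pairs $(\tilde x_i,\tilde y_i)$ and put $\eps=n_1/n$.
\end{defn}

Fix a degree $t\ge1$ and a sparsity $k\le p/2$. For $U\subseteq[p]$, let $V(U)\subseteq L^2(\mu)$ be the polynomials of degree at most $t$ in $x_U$. Let $\cF=\bigcup_{|U|\le k}V(U)$. Unmarked norms and inner products of functions are those of $L^2(\mu)$.

\begin{defn}[Hypercontractive Design]
The design is hypercontractive with constant $B$ if $\|h\|_4\le B\|h\|$ for all $h\in V([p])$.
\end{defn}

We assume this throughout. Gaussian and symmetric Bernoulli designs have $B=3^{t/2}$ \cite{odonnell}. Any i.i.d.\ design with a finite moment of order $4t$, in particular any sub-Gaussian one, has a constant $B$ depending only on $t$ and the marginal law \cite[Section 3]{moo}. The constants $c,C,C_0$ and those hidden in $\lesssim$ depend only on $t$ and $B$.

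Let $\E_j$ average over $x_j$, let $D_j=I-\E_j$, and write $h_U=\E[h\mid x_U]$. The \emph{support} of $h$ is $S(h)=\{j:D_jh\ne0\}$. We use the orthogonal Efron--Stein decomposition $h=\sum_Ah^{=A}$ \cite[Chapter 8]{odonnell}, for which $h_U=\sum_{A\subseteq U}h^{=A}$ and $D_jh=\sum_{A\ni j}h^{=A}$. For a polynomial of degree at most $t$ it gives
\begin{equation}\label{eq:inf}
\sum_j\|D_jh\|^2=\sum_A|A|\,\|h^{=A}\|^2\le t\|h\|^2 .
\end{equation}
Let $\clip_a$ denote truncation to $[-a,a]$. For weights $w_j\ge0$, let $\cL(w)$ be the class of Borel functions with bounded differences
\[
|g(x)-g(x')|\le\sum_{j:\,x_j\ne x_j'}w_j\qquad\text{for all }x,x' .
\]
This must hold off the support of $\mu$ as well. Finally, define the norm
\begin{equation}\label{eq:box}
\|h\|_\square=\max_{\emptyset\ne U\subseteq[p]}\frac{\|h_U\|}{\sqrt{|U|}} .
\end{equation}
If $h$ depends only on a nonempty set $W$, the maximum is attained at some $U\subseteq W$. For standardized coordinates and $h=\sum_j\beta_jx_j$, we have $\|h\|_\square=\max_j|\beta_j|$.

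\textbf{Goal:} Find the largest $n_1$ for which $m$ can be estimated in $L^2(\mu)$, and the largest $n_1$ for which $S(m)$ can be identified.

\begin{rem}
In \cite{ccm} there are $n+n_1$ rows and $n_1/2$ changes per column. The difference affects only constants.
\end{rem}

\section{Related Work}

Contamination of individual cells was studied by Alqallaf et al.\ \cite{alqallaf}, and in high dimensions by Loh and Tan \cite{lohtan}. Liu et al.\ \cite{lprt} described coordinate-level adversaries by Hamming couplings in the context of mean estimation. The closest work after \cite{ccm} is by Diakonikolas et al.\ \cite{ddklp}. They determine the optimal error of \emph{linear} regression with $d$ standard Gaussian covariates under distributed corruption, including breakdown at $\eps\asymp1/\sqrt d$. Our converses use their reduction to couplings with few disagreements in each coordinate, with a different construction of the couplings. Our Lemma \ref{lem:coupling} is a form of Kantorovich duality, close in spirit to the Stein method bounds of \cite{reinert,bresler}.

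When whole rows are corrupted, a constant fraction of outliers can be handled in sparse linear regression \cite{lslc,liunovikov} and in estimating low-degree moments \cite{dks}. These results do not apply once all rows are damaged. We know of no earlier guarantee beyond $n_1\asymp n/k$ for general polynomials of degree two or more.

Our estimator is a minimum distance estimator in the tradition of Yatracos \cite{yatracos}. Its test functions are built by repairing a function one coordinate at a time. That idea comes from property testing \cite{gglrs,jha}, where it gives bounds on the $L^0$ or $L^1$ distance to a property by a sum over coordinates \cite{cdjs,bry}. We need a sum of \emph{squares}, as in the inequality of Efron and Stein \cite{es}. For monotonicity on $[0,1]^d$, an $L^2$ inequality of this kind is due to Ferreira Pinto \cite{pinto}. We also use the observation of Crandall and Tartar \cite{ct} that an order-preserving map commuting with constants is a contraction in the supremum norm.

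Benjamini, Kalai and Schramm \cite{bks} proved that Boolean functions are noise sensitive if the sum of their squared influences tends to zero. Keller and Kindler \cite{kk} made this quantitative. The converse holds for monotone functions and fails in general, for example for parity. Mossel and Neeman \cite{mn} characterized the general case through correlation with half-spaces after random restrictions. Our characterization uses a quadratic coupling cost of the type introduced by Marton \cite{marton}. For monotone functions it reduces exactly to the sum of squared influences.

\section{Failure of the Trimming Approach}\label{sec:failure}

The algorithm of \cite{ccm} trims the large terms in the inner product of $y$ with each column. One extension is to do the same for each monomial. The adversary can shift each such estimate by order $\eps$, whereas the coefficients of a dense normalized polynomial have order $k^{-t/2}$. This requires $n_1\lesssim n/k^{t/2}$.

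A better extension is to trim the inner product of $y$ with an entire candidate polynomial $h$. The next example shows what goes wrong.

\begin{prop}\label{prop:trim}
Let the design be uniform on $\{\pm1\}^p$, let $b\ge t$, and put $k=b^{t+1}$ and $a=b^t=k^{t/(t+1)}$. There are $h\in\cF$ with $\|h\|=1$ and $\gamma\in[t^{-t/2},1]$ with the following property. If $1\le L\le a$ is an integer and $n_1\ge\lceil Ln/a\rceil$, then on any set of rows the adversary can arrange
\[
h(\tilde x_i)=h(x_i)+L\gamma-Z_i,\qquad\text{where }\E Z_i^2=L/a .
\]
\end{prop}
\begin{proof}
Split $k$ variables into $a$ blocks of size $b$. On each block take the elementary symmetric polynomial of degree $t$, divided by $\binom bt^{1/2}$. Let $h$ be their sum divided by $\sqrt a$. Assign $L$ blocks to each row in cyclic order, so that no block is assigned more than $\lceil Ln/a\rceil$ times. Let $Z_i$ be the contribution of the assigned blocks to $h(x_i)$. Overwriting them with ones replaces $Z_i$ by $L\gamma$, where $\gamma=(\binom bt/b^t)^{1/2}$.
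\end{proof}

Suppose $y$ is a fair sign independent of $x$, and the adversary attacks the rows with $y_i=1$. This creates a constant correlation between $y$ and $h$. The values of $h$ are merely shifted, so there is no small set of large terms to trim. The attack needs only order $n/k^{t/(t+1)}$ corruptions per column, which is $o(n/\sqrt k)$ for every $t\ge2$.

\section{Proposed Approach: Winsorized Moment Matching}

Proposition \ref{prop:trim} suggests limiting the \emph{increments} of $h$ as well as its values. Algorithm \ref{alg:wins} does this by winsorizing $h$ along each coordinate in turn. We will see that later steps never undo earlier ones, and that the errors add in squares. Algorithm \ref{alg:main}, Winsorized Moment Matching (WiMM), then finds a sparse polynomial whose correlations with the resulting functions match the data.

For $1\le u\le2k$ put
\[
\Gamma_u=(u+1)^t+u\log p,\qquad
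M_u=R\Big(\eps\sqrt u+\frac{\Gamma_u}{n}\Big)^{-1/q},\qquad
r_u=R\Big[(\eps\sqrt u)^{1-1/q}+\sqrt{\Gamma_u/n}\Big].
\]
The constant $C_0$ below is fixed in \eqref{eq:event}.

\begin{algorithm}[H]
\caption{Winsorized Moment Matching (WiMM)}\label{alg:main}
Input: $(\tilde x_i,\tilde y_i)_{i\le n}$, $\mu$, $k$, $t$, $n_1$, $q$, $R$.

For each $U$ with $1\le|U|\le2k$, take a minimal $\frac18$-net of the unit sphere of $V(U)$. Apply Algorithm \ref{alg:wins} to its elements, and call the set of outputs $\cG(U)$.

For $g\in\cG(U)$, compute $J_U(g)=\frac1n\sum_{i}\clip_{M_{|U|}}(\tilde y_i)\,g(\tilde x_i)$.

Output: a minimizer $\hat f$ over $f\in\cF$ of
\[
\Psi(f)=\max_{U}\max_{g\in\cG(U)}\big(|J_U(g)-\langle f,g\rangle|-C_0r_{|U|}\big)_+ .
\]
\end{algorithm}

\begin{algorithm}[H]
\caption{Coordinatewise Winsorization}\label{alg:wins}
Input: $h\in V(U)$ with $\|h\|=1$.

Set $w_j=16B^2\sqrt t\,\|D_jh\|$.

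Initialize $g$ to the average of $h$ over the cells of a finite product partition of $\R^U$. Choose cells of positive measure such that $\|g-h\|\le1/32$.

For each $j\in U$ in turn: on every line parallel to the $j$th axis, clip $g$ to an interval of length $w_j$, chosen to minimize the change in $L^2(\mu_j)$.

Output: $\clip_{4B^2}(g)$.
\end{algorithm}

For each candidate support the minimization is a linear program, so $\hat f$ exists. The nets and the search over supports have exponential size.

\section{Performance Guarantees for WiMM}

\subsection{Guarantees for the Distributed Corruption Model}

\begin{thm}\label{thm:main}
Suppose $n\ge\Gamma_{2k}$. With probability at least $1-p^{-2}$, the following hold for every distributed corruption of the sample.

(1) For an arbitrary regression function $m$,
\[
\|\hat f-m\|\le4\inf_{f\in\cF}\|f-m\|+CR\left[\Big(\frac{n_1\sqrt k}{n}\Big)^{1-1/q}+\sqrt{\frac{k^t+k\log p}{n}}\right].
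\]

(2) If $m\in\cF$ and $q\ge\log(1/\eps)$, then
\[
\|\hat f-m\|_\square\le CR\left[\frac{n_1}{n}+\sqrt{\frac{k^{t-1}+\log p}{n}}\right].
\]
\end{thm}

We make four comments.
\begin{enumerate}
\item For $m\in\cF$ and $0<\delta\le1$, a second moment alone gives error $\delta R$ when $n_1\le c\delta^2n/\sqrt k$ and $n\ge C\Gamma_{2k}/\delta^2$. The degree affects the sample size, but not the order of the tolerated corruption.
\item Part (1) is not limited to polynomials. For a standard Gaussian design, a function of $k$ variables with $\E|\nabla m|^2\le L^2$ is within $L/\sqrt{t+1}$ of $\cF$, by its Hermite expansion. Hence all such functions can be estimated to any fixed accuracy with $n_1$ of order $n/\sqrt k$. The same holds on the cube for every uniformly noise stable family, as defined in Section \ref{sec:bks}.
\item If a further $\alpha n$ rows are entirely corrupted, part (1) holds with $\alpha+\eps\sqrt k$ in place of $\eps\sqrt k$. One replaces $\eps\sqrt u$ by $\alpha+\eps\sqrt u$ in the algorithm and the proof, since one row changes $J_U(g)$ by at most $8B^2M_{|U|}/n$.
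\item Knowledge of $\mu$ is unnecessary if $m$ is multilinear and the coordinates are standardized and bounded by $T$. Replace each entry $z$ of the design by a random sign with mean $\clip_T(z)/T$. The authentic signs $s$ are uniform, and $\E[y\mid s]=m(s/T)$.
\end{enumerate}

Independence can also be relaxed.

\begin{cor}\label{cor:gauss}
Let $\mu=N(0,\Sigma)$ be known, and suppose that all principal submatrices of $\Sigma$ of order $2k$ have eigenvalues in $[1/\kappa,\kappa]$. With modified test functions, part (1) of Theorem \ref{thm:main} holds with $n_1\sqrt{\log(2k)}$ in place of $n_1$, and with $C$ depending on $t$ and $\kappa$.
\end{cor}

\subsection{Converse Results and Support Recovery}

\begin{thm}\label{thm:converse}
Let $f,f'\in L^2(\mu)$ each depend on at most $k$ variables.

(1) Let $y=f(x)+e$, with $e\sim N(0,\sigma^2)$ independent of $x$. If $\eps\ge2\max_j\|D_jf\|/\sigma$, the adversary can produce data that coincide, with probability at least $1-ke^{-n_1/6}$, with an i.i.d.\ sample from $\mu\otimes\mathrm{Law}(y)$.

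(2) Let $q\ge\max\{2,\log(1/\eps)\}$ and $\|f\|_q,\|f'\|_q\le R/40$. Suppose that
\[
\|f-f'\|_\square\le\eps R/2 .
\]
Then there are two models with design $\mu$, with $\|y\|_q\le R$, and with regression functions $f$ and $f'$, whose suitably corrupted samples are within total variation distance $(2k+1)e^{-n_1/3}$.
\end{thm}

To interpret part (1), take a centered $f\in\cF$ whose $k$ variables have comparable values of $\|D_jf\|$, and take $\sigma\asymp\|f\|$. By \eqref{eq:inf}, order $n/\sqrt k$ corruptions per column make the response independent of the covariates. For an i.i.d.\ design, a copy of $f$ on disjoint variables leads to the same corrupted law and is at distance $\sqrt2\|f\|$ from $f$. Together with Theorem \ref{thm:main}, this places the breakdown of estimation at $n_1\asymp n/\sqrt k$ in every degree.

Part (2) matches Theorem \ref{thm:main}(2) for every pair in $\cF$ satisfying its moment condition. Thus $\|\cdot\|_\square$ measures, up to constants, how much corruption is needed to confuse two polynomials. This lower bound uses noise whose law depends on $x$, as our model permits. We do not claim it for each fixed noise law.

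For nonconstant $f$, define
\[
\lambda(f)=\min_{j\in S(f)}\|D_jf\|_\square .
\]

\begin{cor}\label{cor:support}
Let the design be i.i.d., let $m=f\in\cF$ be nonconstant, and let $q\ge\max\{2,\log(1/\eps)\}$.

(1) Let $0<\lambda\le\lambda(f)$. Suppose $n_1\le cn\lambda/R$, $n\ge\Gamma_{2k}$ and $n\ge C(k^{t-1}+\log p)R^2/\lambda^2$. Then $\{j:\|D_j\hat f\|_\square>\lambda/2\}=S(f)$ with probability at least $1-p^{-2}$.

(2) Suppose $n_1\ge4n\lambda(f)/R$ and $\|f\|_q\le R/40$. Even if $f$ is known up to a relabeling of the variables, every support estimator has worst-case error probability at least $\frac12\big(1-(2k+1)e^{-n_1/3}\big)$.
\end{cor}

The support recovery threshold is therefore $n_1\asymp n\lambda(f)/R$. For standardized coordinates, $\|f\|=1$, and coefficients of equal magnitude and arbitrary sign, direct counting gives the following values.
\begin{center}
\begin{tabular}{l|l}
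Terms of $f$ & $\lambda(f)$\\\hline
$k$ linear terms & $1/\sqrt k$\\
$x_ax_b$ over the edges of any graph with $E$ edges & between $1/\sqrt{2E}$ and $1/\sqrt E$\\
all multilinear monomials of degree $t\ge2$ in $k$ variables & $\sqrt t/k$
\end{tabular}
\end{center}
One may take $q=\max\{2,\log n\}$. For Gaussian and Bernoulli designs $\|f\|_q\le q^{t/2}$, so $R$ need only be polylogarithmic. The first line recovers the scaling of \cite{ccm}. The last shows that, with dense interactions, accurate estimation remains possible long after exact support recovery has failed.

\subsection{Guarantees for Arbitrary Boolean Models}\label{sec:bks}

Some restriction on the regression function is needed, since a parity is erased by flipping at most one bit per row. We now identify the right one.

Let $x$ be uniform on $\{\pm1\}^k$, let $y\in\{\pm1\}$, and let $f(x)=\E[y\mid x]$. Write $f_A^{\wedge}$ for the Fourier coefficients of $f$, and let $T_\rho f=\sum_A\rho^{|A|}f^{=A}$. A sequence of such functions is \emph{noise sensitive} if $\sum_{A\ne\emptyset}\rho^{|A|}(f_A^{\wedge})^2\to0$ for every $\rho\in(0,1)$. A family is \emph{uniformly noise stable} if $\sup_f\|f-T_\rho f\|\to0$ as $\rho\to1$. A function is \emph{transitive} if it is invariant under a transitive group of coordinate permutations.

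An \emph{erasure} is a random vector $x'$, defined jointly with $(x,y)$, that is uniform and independent of $y$. Define
\[
\cM(f)=\min_{x'}\sum_j\PP(x_j\ne x_j')^2,\qquad
\eps^*(f)=\min_{x'}\max_j\PP(x_j\ne x_j'),
\]
where both minima are over erasures. Thus $\eps^*(f)$ is the fraction of each column that the adversary needs in order to erase the signal from a large sample.

\begin{thm}\label{thm:bks}
(1) For every $f:\{\pm1\}^k\to[-1,1]$ and $\rho\in(0,1)$,
\begin{align}
\sum_{A\ne\emptyset}\rho^{|A|}(f_A^{\wedge})^2&\le\frac{2}{\sqrt{1-\rho}}\;\cM(f)^{\frac{1-\rho}{2(1+\rho)}},\label{eq:bks1}\\
4\cM(f)&\le\min\Big\{\sum_{A\ne\emptyset}\frac{(f_A^{\wedge})^2}{|A|},\ \sum_j\|D_jf\|_1^2\Big\}.\label{eq:bks2}
\end{align}
Consequently, a sequence is noise sensitive if and only if $\cM(f)\to0$. For monotone $f$, we have $4\cM(f)=\sum_j\|D_jf\|_1^2$.

(2) For transitive $f$, we have $\eps^*(f)=\sqrt{\cM(f)/k}$. Hence a sequence of transitive functions has $\eps^*(f)=o(1/\sqrt k)$ if and only if it is noise sensitive.

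(3) A family of transitive $\{\pm1\}$-valued functions is uniformly noise stable if and only if the following holds. For every $\delta>0$ there is $c_\delta>0$ such that each member $f$, on $k$ bits, has a decoder $\phi$ with
\[
\PP_x\Big(\phi(\tilde x)=f(x)\text{ for all $\tilde x$ within Hamming distance $c_\delta\sqrt k$ of $x$}\Big)\ge1-\delta .
\]
\end{thm}

For Boolean $f$, the number $\|D_jf\|_1$ is the influence of coordinate $j$. So \eqref{eq:bks1} and \eqref{eq:bks2} contain the theorem of \cite{bks}, with a power bound of the form found in \cite{kk}. Part (3) concerns corruption at prediction time. Its radius $\sqrt k$ has the largest possible order for balanced functions, by concentration of measure on the cube.

\section{Proofs}

We prove Theorem \ref{thm:main} first, then the converse results and Theorem \ref{thm:bks}. A coupling lemma and the Gaussian extension are proved in the appendix.

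\subsection{Proof of Theorem \ref{thm:main}}

The first lemma explains why Algorithm \ref{alg:wins} works. When all the pseudometrics vanish, it is the Efron--Stein inequality.

\begin{lem}\label{lem:tensor}
For $j=1,\dots,d$, let $\Omega_j$ be a finite set with a pseudometric $c_j$ and a probability measure $\mu_j$ of full support. Let $K_j\subseteq L^2(\bigotimes_l\mu_l)$ consist of the functions that are $1$-Lipschitz for $c_j$ in coordinate $j$, for all values of the other coordinates. Let $P_j$ be the nearest-point projection onto this closed convex set. Then, for every $h$, the function $g=P_d\cdots P_1h$ lies in $\bigcap_jK_j$, and
\[
\|h-g\|^2\le\sum_{j=1}^d\dist(h,K_j)^2 .
\]
\end{lem}
\begin{proof}
Recall that the projection $P$ onto a closed convex set $K$ satisfies
\begin{equation}\label{eq:vi}
\langle u-Pu,\,z-Pu\rangle\le0\qquad\text{for all }z\in K .
\end{equation}

On each line in direction $j$, the map $P_j$ acts as the projection $\pi$ onto the $1$-Lipschitz functions in $L^2(\mu_j)$. This class is closed under minima, maxima and addition of constants. In particular, $\pi$ commutes with addition of constants.

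The map $\pi$ also preserves order. Let $u\le v$ and $e=(\pi u-\pi v)_+$. Apply \eqref{eq:vi} to $u$ with $z=\min(\pi u,\pi v)$, and to $v$ with $z=\max(\pi u,\pi v)$. This gives $\langle u-\pi u,e\rangle\ge0\ge\langle v-\pi v,e\rangle$. Hence
\[
\|e\|^2=\langle\pi u-\pi v,e\rangle\le\langle u-v,e\rangle\le0 .
\]
The two properties imply $\|\pi u-\pi v\|_\infty\le\|u-v\|_\infty$ for all $u,v$. Applying this to two lines in direction $j$ that differ only in coordinate $l\ne j$ shows that $P_j(K_l)\subseteq K_l$. Therefore $g\in\bigcap_jK_j$.

For the error bound, put $g_0=h$ and $g_j=P_jg_{j-1}$. Fix $j$ and write $a=P_jh-h$, $b=g_{j-1}-h$ and $v=g_j-h$. By \eqref{eq:vi} with $u=g_{j-1}$ and $z=P_jh$, we have $\langle b-v,a-v\rangle\le0$. Thus
\[
\|v\|^2\le\langle a+b,v\rangle-\langle a,b\rangle
\le\tfrac12\|a+b\|^2+\tfrac12\|v\|^2-\langle a,b\rangle
=\tfrac12\big(\|a\|^2+\|b\|^2+\|v\|^2\big).
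\]
That is, $\|g_j-h\|^2\le\dist(h,K_j)^2+\|g_{j-1}-h\|^2$. Summing over $j$ finishes the proof.
\end{proof}

We apply this with $c_j(z,z')=w_j\mathbf 1\{z\ne z'\}$, for which $P_j$ is the clipping step of Algorithm \ref{alg:wins}. Let $h\in L^2(\mu)$, and let $\Pi$ average over a finite product partition with cells of positive measure. Such partitions can make $\|h-\Pi h\|$ arbitrarily small. The function $\Pi(\E_jh+\clip_{w_j/2}D_jh)$ lies in $K_j$, because its first term does not depend on $x_j$ and its second is bounded by $w_j/2$. Since $\Pi$ is a contraction, Lemma \ref{lem:tensor} shows that $g=P_d\cdots P_1\Pi h$ satisfies
\begin{equation}\label{eq:approx}
g\in\cL(w),\qquad\|h-g\|\le\|h-\Pi h\|+\Big(\sum_j\E\big(|D_jh|-w_j/2\big)_+^2\Big)^{1/2}.
\end{equation}

\begin{lem}\label{lem:test}
The output $g$ of Algorithm \ref{alg:wins} depends only on $x_U$ and satisfies
\[
\|g-h\|\le\tfrac18,\qquad\sup|g|\le4B^2,\qquad g\in\cL(w),\qquad\sum_jw_j\le16B^2t\sqrt{|U|}.
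\]
\end{lem}
\begin{proof}
We use the inequality $(|z|-a)_+\le z^2/(4a)$. Since $D_jh\in V(U)$, whenever $D_jh\ne0$ we have
\[
\big\|(|D_jh|-w_j/2)_+\big\|\le\frac{B^2\|D_jh\|^2}{2w_j}=\frac{\|D_jh\|}{32\sqrt t}.
\]
By \eqref{eq:inf} and \eqref{eq:approx}, the function before the final clipping is within $1/16$ of $h$. The same inequality gives $\|h-\clip_{4B^2}h\|\le1/16$. Clipping is $1$-Lipschitz, so the output is within $1/8$ of $h$ and remains in $\cL(w)$. The bound on $\sum_jw_j$ follows from \eqref{eq:inf} and Cauchy--Schwarz.
\end{proof}

Now fix $U$ with $|U|=u\le2k$, fix $g\in\cG(U)$, and write $M=M_u$. We compare $J_U(g)$ with $\langle m,g\rangle=\E[yg(x)]$ in three steps.
\begin{enumerate}
\item \emph{Corruption.} In each row,
\[
|\clip_M(\tilde y_i)g(\tilde x_i)-\clip_M(y_i)g(x_i)|\le8B^2M\,\mathbf 1\{\tilde y_i\ne y_i\}+M\sum_jw_j\mathbf 1\{\tilde x_{ij}\ne x_{ij}\}.
\]
By the column budgets and Lemma \ref{lem:test}, the average over rows is $\lesssim M\eps\sqrt u$.
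\item \emph{Sampling.} The variables $\clip_M(y_i)g(x_i)$ are bounded by $4B^2M$ and have second moment at most $16B^4R^2$. By Bernstein's inequality, their average is within $C(R\sqrt{\Gamma_u/n}+M\Gamma_u/n)$ of its mean, except with probability $2e^{-5\Gamma_u}$. Since $\dim V(U)\le(u+1)^t$, we have $|\cG(U)|\le17^{(u+1)^t}$. The total failure probability is at most
\[
\sum_{u\ge1}2p^u\,17^{(u+1)^t}e^{-5\Gamma_u}\le\sum_{u\ge1}p^{-4u}\le p^{-2}.
\]
\item \emph{Truncation.} Clipping $y$ changes the mean by at most $4B^2\E(|y|-M)_+\le4B^2R^qM^{1-q}$. For $q=\infty$ the change is zero.
\end{enumerate}
By the choice of $M_u$, these errors sum to $\lesssim R(\eps\sqrt u+\Gamma_u/n)^{1-1/q}+R\sqrt{\Gamma_u/n}$. This is $\lesssim r_u$, because $\Gamma_u\le n$ and $q\ge2$. Hence there is $C_0$ such that, on an event of probability at least $1-p^{-2}$ determined by the authentic data,
\begin{equation}\label{eq:event}
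|J_U(g)-\langle m,g\rangle|\le C_0r_{|U|}\qquad\text{for all $U$ and all }g\in\cG(U).
\end{equation}

Work on this event and fix $f\in\cF$. Every test function has norm at most $9/8$, so $\Psi(\hat f)\le\Psi(f)\le\frac98\|m-f\|$. Fix $U$ with $1\le|U|\le2k$ and let $\Delta=(\hat f-f)_U\in V(U)$. If $\Delta\ne0$, some $g\in\cG(U)$ is within $1/4$ of $\Delta/\|\Delta\|$. Since $g$ depends only on $x_U$,
\[
\tfrac34\|\Delta\|\le\langle\Delta,g\rangle=\langle\hat f-f,g\rangle\le\Psi(\hat f)+\Psi(f)+2C_0r_{|U|}.
\]
It follows that
\begin{equation}\label{eq:local}
\|(\hat f-f)_U\|\le3\|m-f\|+3C_0r_{|U|}.
\end{equation}
For part (1), take $U$ of size $2k$ containing both supports, and use the triangle inequality. For part (2), take $f=m$ and divide \eqref{eq:local} by $\sqrt{|U|}$. When $q\ge\log(1/\eps)$, we have $(\eps\sqrt u)^{1-1/q}\le e\,\eps\sqrt u$. Also $\Gamma_u/u\lesssim k^{t-1}+\log p$. Sets of size at most $2k$ suffice in \eqref{eq:box}, so the proof is complete. \qed

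\subsection{Proof of Theorem \ref{thm:converse}}

Write $|\nu|$ for the total mass of the variation of a signed measure $\nu$. The following lemma is proved in the appendix.

\begin{lem}\label{lem:coupling}
Let $P,P'$ be probability measures on $\R^d$. Suppose $P-P'=\sum_{j=1}^d\nu_j$, where each $\nu_j$ is a finite signed measure whose marginal on the coordinates other than $j$ is zero. Then there is a coupling $(z,z')$ of $P$ and $P'$ with $\PP(z_j\ne z_j')\le|\nu_j|/2$ for all $j$ simultaneously.
\end{lem}

\emph{Part (1).} Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. With respect to $\mu\otimes\mathrm{Lebesgue}$, the pair $(x,y)$ has density $a(x,y)=\varphi_\sigma(y-f(x))$, and $\mu\otimes\mathrm{Law}(y)$ has density $\E_1\cdots\E_pa$. Use the telescoping identity
\begin{equation}\label{eq:telescope}
I-\E_1\cdots\E_p=\sum_{j=1}^p\E_{j+1}\cdots\E_pD_j ,
\end{equation}
and let $\nu_j$ have density $\E_{j+1}\cdots\E_pD_ja$. If $x^{(j)}$ is $x$ with coordinate $j$ resampled, Jensen's inequality gives
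\[
|\nu_j|\le\E\int|a(x,y)-a(x^{(j)},y)|\,dy\le\sqrt{\frac2\pi}\,\frac{\E|f(x)-f(x^{(j)})|}{\sigma}\le\frac{2\|D_jf\|}{\sigma\sqrt\pi}\le\eps .
\]
Lemma \ref{lem:coupling} gives a coupling that changes only the coordinates in $S(f)$, each with probability at most $\eps/2$. The adversary applies it independently to each row, unless this would exceed the budget. By the Chernoff bound, a given column exceeds the budget with probability at most $e^{-n_1/6}$.

\emph{Part (2).} Let $\Delta=f-f'$ and $M=R/2$. We first divide $\Delta$ among the coordinates. For any family of nonempty sets $A$ with union $U$,
\[
\sum_A\|\Delta^{=A}\|^2\le\|\Delta_U\|^2\le\|\Delta\|_\square^2|U| .
\]
This is Hall's condition for sending a supply $\|\Delta^{=A}\|^2$ from each nonempty $A$ to its elements, each of capacity $\|\Delta\|_\square^2$. By max-flow min-cut, there are $\theta_{A,j}\ge0$ with $\sum_{j\in A}\theta_{A,j}=1$ and $\sum_{A\ni j}\theta_{A,j}\|\Delta^{=A}\|^2\le\|\Delta\|_\square^2$. Put $\Delta^j=\sum_{A\ni j}\theta_{A,j}\Delta^{=A}$. Orthogonality and $\theta_{A,j}^2\le\theta_{A,j}$ give
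\begin{equation}\label{eq:split}
\Delta=\E\Delta+\sum_j\Delta^j,\qquad\E_j\Delta^j=0,\qquad
\max\{\|\Delta^j\|,|\E\Delta|\}\le\|\Delta\|_\square\le\eps M .
\end{equation}
At most $2k$ of the functions $\Delta^j$ are nonzero.

Next we define two joint laws $P_+$ and $P_-$ with design $\mu$. Where $|\Delta(x)|\le M$, let the conditional law of $y$ be
\[
\tfrac12\delta_{f(x)+f'(x)}+\tfrac14\Big(1\pm\frac{\Delta(x)}M\Big)\delta_M+\tfrac14\Big(1\mp\frac{\Delta(x)}M\Big)\delta_{-M}.
\]
Elsewhere, let $y=f(x)$ under $P_+$ and $y=f'(x)$ under $P_-$. The regression functions are $f$ and $f'$. In both models $|y|\le M+|f|+|f'|$, so $\|y\|_q\le R$.

Let $s=(\delta_M-\delta_{-M})/(2M)$, so that $|s|=1/M$. Then $P_+-P_-=(\Delta\mu)\otimes s+\nu$, where $\nu$ is supported on $\{|\Delta|>M\}$ and has zero marginal on $x$. Since $\|\Delta\|_q\le M/10$,
\[
|\nu|\le\E\big[(2+|\Delta|/M)\mathbf 1\{|\Delta|>M\}\big]\le3\cdot10^{-q}\le e^{-q}\le\eps .
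\]
Assign $(\Delta^j\mu)\otimes s$ to coordinate $j$, and assign $\nu+(\E\Delta)\,\mu\otimes s$ to the response. By \eqref{eq:split}, each of these has mass at most $2\eps$. Lemma \ref{lem:coupling} couples $P_+$ and $P_-$ so that at most $2k+1$ columns ever disagree, each with probability at most $\eps$.

Draw $n$ independent pairs from this coupling. Except with probability $(2k+1)e^{-n_1/3}$, every column has at most $2n_1$ disagreements. In that case, form a third sample column by column. Use the $P_-$ values at the first $n_1$ disagreements, or at all of them if there are fewer, and use the $P_+$ values elsewhere. This sample is a legal corruption of both. Each adversary can generate it by drawing the other sample conditionally on its own. \qed

\subsection{Proof of Corollary \ref{cor:support}}

The operator $D_j$ is an orthogonal projection and commutes with conditioning on $x_U$. Hence $\|D_j(\hat f-f)\|_\square\le\|\hat f-f\|_\square$. Under the assumptions of part (1), Theorem \ref{thm:main}(2) makes this less than $\lambda/2$. Since $\|D_jf\|_\square$ is at least $\lambda$ on $S(f)$ and zero elsewhere, part (1) follows.

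For part (2), let $j$ attain $\lambda(f)$. Obtain $f'$ from $f$ by renaming $x_j$ as $x_{j'}$, for some $j'\notin S(f)$. Then $\E_jf=\E_{j'}f'$, so $f-f'=D_jf-D_{j'}f'$. Thus $\|f-f'\|_\square\le2\lambda(f)\le\eps R/2$, while $S(f)\ne S(f')$. Theorem \ref{thm:converse}(2) and the two-point testing bound finish the proof. \qed

\subsection{Proof of Theorem \ref{thm:bks}}

\emph{Part (1).} Put $\gamma=1+1/\rho$, $\theta=(\gamma-2)/2$ and $s_j=\|D_jT_\rho f\|_\gamma$. The hypercontractive inequality on the cube states that $\|T_{\sqrt\rho}h\|_\gamma\le\|h\|$ \cite[Chapter 9]{odonnell}. Therefore
\[
s^2:=\sum_js_j^2\le\sum_j\|T_{\sqrt\rho}D_jf\|^2=\sum_A|A|\rho^{|A|}(f_A^{\wedge})^2\le\frac1{e\log(1/\rho)}\le\frac1{e(1-\rho)} .
\]
For $L>0$, we have $\E(|D_jT_\rho f|-Ls_j)_+^2\le s_j^2L^{-2\theta}$. Apply \eqref{eq:approx} on the cube, with $\Pi=I$, to obtain
\begin{equation}\label{eq:stable}
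g\in\cL(w),\qquad w_j=2Ls_j,\qquad\|T_\rho f-g\|\le sL^{-\theta}.
\end{equation}
Let $x'$ attain $\cM(f)$. Since $x'$ is uniform and independent of $y$,
\[
\langle f-\E f,g\rangle=\E\big[y\,(g(x)-g(x'))\big]\le\sum_jw_j\PP(x_j\ne x_j')\le2Ls\sqrt{\cM(f)} .
\]
The left side of \eqref{eq:bks1} equals $\langle f-\E f,T_\rho f\rangle$, so it is at most $s\big(2L\sqrt{\cM(f)}+L^{-\theta}\big)$. Take $L=\cM(f)^{-1/(2+2\theta)}$, or let $L\to\infty$ if $\cM(f)=0$. Since $\theta/(1+\theta)=(1-\rho)/(1+\rho)$ and $3/\sqrt e<2$, this proves \eqref{eq:bks1}.

For \eqref{eq:bks2}, the laws of $(x,y)$ and $(x',y)$ differ by the density $y(f-\E f)$ with respect to the uniform measure on $\{\pm1\}^{k+1}$. Suppose $f-\E f=\sum_jh^j$ with $\E_jh^j=0$. Lemma \ref{lem:coupling} then gives a coupling that leaves $y$ unchanged, hence an erasure, with $\PP(x_j\ne x_j')\le\|h^j\|_1/2$. The choice $h^j=\sum_{A\ni j}f^{=A}/|A|$ has $\sum_j\|h^j\|^2=\sum_{A\ne\emptyset}(f_A^{\wedge})^2/|A|$. The choice given by \eqref{eq:telescope} has $\|h^j\|_1\le\|D_jf\|_1$. This proves \eqref{eq:bks2}.

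If $\cM(f)\to0$, then \eqref{eq:bks1} gives noise sensitivity. Conversely, noise sensitivity makes the Fourier weight on each fixed nonzero level tend to zero. The total weight is at most one, so the first bound in \eqref{eq:bks2} tends to zero. For increasing $f$, every erasure satisfies
\[
\|D_jf\|_1=\E[yx_j]=\E[y(x_j-x_j')]\le2\PP(x_j\ne x_j'),
\]
which gives the stated equality. Decreasing $f$ is symmetric.

\emph{Part (2).} Clearly $\cM(f)\le k\,\eps^*(f)^2$. For the reverse inequality, average the joint law of an erasure attaining $\cM(f)$ over the symmetry group of $f$. The result is again an erasure. Each of its disagreement probabilities is the mean of the original ones, which is at most $\sqrt{\cM(f)/k}$.

\emph{Part (3).} Suppose the family is uniformly noise stable. Choose $\rho$ so that $\|f-T_\rho f\|\le\sqrt\delta/4$ throughout the family. Put $\bar s=(1-\rho)^{-1/2}\ge s$, and choose $L$ with $\bar sL^{-\theta}\le\sqrt\delta/4$. The function $g$ in \eqref{eq:stable} then satisfies $\PP(|f-g|\ge1/2)\le\delta$. By transitivity all $s_j$ are equal, so $w_j\le2L\bar s/\sqrt k$. With $c_\delta=1/(4L\bar s)$, changing at most $c_\delta\sqrt k$ bits moves $g$ by at most $1/2$. Hence $\phi=\operatorname{sign}g$ is a decoder.

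Conversely, suppose a decoder exists, and let $G$ be the set of $x$ on which it succeeds. Let $d(x)$ be the Hamming distance from $x$ to $G\cap\{f=1\}$, with $d=\infty$ if this set is empty. Put
\[
g(x)=\max\big\{-1,\ 1-2d(x)/(c_\delta\sqrt k)\big\}.
\]
Points of $G\cap\{f=-1\}$ have $d(x)>c_\delta\sqrt k$. So $g=f$ on $G$, and $\|f-g\|\le2\sqrt\delta$. Moreover, $|D_jg|\le1/(c_\delta\sqrt k)$, which gives
\[
\|g-T_\rho g\|^2\le(1-\rho)\sum_j\|D_jg\|^2\le(1-\rho)/c_\delta^2 .
\]
Since $I-T_\rho$ is a contraction, $\|f-T_\rho f\|\le2\sqrt\delta+\sqrt{1-\rho}/c_\delta$. Let $\rho\to1$ and then $\delta\to0$. \qed

\section{Conclusion}

Tolerance of order $n/\sqrt k$ corruptions per column does not depend on linearity. It holds for polynomials of every fixed degree, and for transitive Boolean models it is lost exactly when the model is noise sensitive. Exact support recovery follows a finer rule, given by $\lambda(f)$. Two questions remain open. One is whether the same tolerance can be reached in polynomial time for every degree. The other is whether it holds in every degree when the design is both dependent and unknown.

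\appendices
\section{Proof of Lemma \ref{lem:coupling}}

Let $\mathcal A$ be the set of $a\in\R^d$ for which some coupling has $\PP(z_j\ne z_j')\le a_j$ for all $j$. It is convex and is preserved by increasing any coordinate. It is also closed, because the couplings form a weakly compact set and the events $\{z_j\ne z_j'\}$ are open.

Let $b_j=|\nu_j|/2$, and suppose $b\notin\mathcal A$. By separation, there is $w\ge0$ such that the optimal transport cost for
\[
c_w(z,z')=\sum_jw_j\mathbf 1\{z_j\ne z_j'\}
\]
exceeds $\sum_jw_jb_j$. This cost is nonnegative and lower semicontinuous. Kantorovich duality \cite[Theorem 5.10]{villani} therefore gives bounded continuous $\varphi,\psi$ with
\[
\varphi(z)-\psi(z')\le c_w(z,z'),\qquad\int\varphi\,dP-\int\psi\,dP'>\sum_jw_jb_j .
\]
Set $g(z)=\inf_{z'}\{\psi(z')+c_w(z,z')\}$. This is the infimum, over $J\subseteq[d]$ and $v\in\R^J$, of the continuous functions $z\mapsto\psi(v,z_{J^c})+\sum_{j\in J}w_j$. Hence $g$ is upper semicontinuous. Also $g\in\cL(w)$ and $\varphi\le g\le\psi$, so $\int g\,d(P-P')>\sum_jw_jb_j$.

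On the other hand, $\bar g_j=\inf_{z_j}g+w_j/2$ is bounded and upper semicontinuous, does not depend on $z_j$, and satisfies $|g-\bar g_j|\le w_j/2$. Thus $\int g\,d\nu_j=\int(g-\bar g_j)\,d\nu_j\le w_jb_j$. Summing over $j$ gives a contradiction. \qed

\section{Proof of Corollary \ref{cor:gauss}}

Constants here may depend on $\kappa$. Fix $U$ with $|U|\le2k$ and $h\in V(U)$ with $\|h\|=1$. We work in $\R^U$ and write $\Sigma$ for the corresponding submatrix. For weights $w_j\ge0$, put $c(z,z')=\sum_jw_j|z_j-z_j'|$. We claim that for every $\delta>0$ there is a function $g$, $1$-Lipschitz for $c$, with
\begin{equation}\label{eq:gauss}
\|h-g\|\le\delta+\Big(\kappa\sum_j\E(|\partial_jh|-w_j)_+^2\Big)^{1/2}.
\end{equation}

Write $x=\xi_1+\dots+\xi_N$ with independent $\xi_l\sim N(0,\Sigma/N)$. Let $v(z)$ have coordinates $\clip_{w_j}(\partial_jh(z))$. The function
\[
H_l=h(x-\xi_l)+v(x-\xi_l)^\top\xi_l
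\]
is $1$-Lipschitz for $c$ in $\xi_l$ when the other increments are fixed. By Taylor's formula, $h(x)-H_l$ equals $(\nabla h-v)(x-\xi_l)^\top\xi_l$ up to an $L^2$ error $O_h(1/N)$. As $N\to\infty$, therefore,
\[
\sum_{l=1}^N\|h(x)-H_l\|^2\longrightarrow\E\big[(\nabla h-v)^\top\Sigma(\nabla h-v)\big]\le\kappa\sum_j\E(|\partial_jh|-w_j)_+^2 .
\]

Fix a large $N$ and round each $\xi_l$ toward zero to a finite grid. Apply Lemma \ref{lem:tensor} to $h$ of the sum of the rounded increments, using $H_l$ to bound the distance to $K_l$. The resulting function $G$ is $1$-Lipschitz for the sum of the $N$ pseudometrics. Extend it to all increments with the same Lipschitz constant, by McShane's formula. As the grid grows and its mesh shrinks, the effect of rounding on $h$ and $H_l$ tends to zero in $L^2$ by dominated convergence. Its effect on $G$ tends to zero by the Lipschitz bound. So we can make $\|h(x)-G(\xi_1,\dots,\xi_N)\|$ at most the right side of \eqref{eq:gauss}.

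The vector $(\xi_l-x/N)_{l\le N}$ is independent of $x$. Hence
\[
g(z)=\E\,G\big(\xi_1+(z-x)/N,\ \dots,\ \xi_N+(z-x)/N\big)
\]
satisfies $g(x)=\E[G\mid x]$. It is $1$-Lipschitz for $c$, and Jensen's inequality gives \eqref{eq:gauss}.

The Hermite expansion gives $\sum_j\|\partial_jh\|^2\le\kappa\,\E[\nabla h^\top\Sigma\nabla h]\le\kappa t$. Gaussian hypercontractivity holds for every covariance. As in Lemma \ref{lem:test}, taking $w_j=C\|\partial_jh\|$ in \eqref{eq:gauss} yields $\|h-g\|\le1/32$ and $\sum_jw_j\lesssim\sqrt{|U|}$.

Now clip each input of $g$ at $T=C'\sqrt{\log(2k)}$. For large enough $C'$, this changes $g$ in $L^2$ by at most $\sum_jw_j\|(|x_j|-T)_+\|\le1/32$. The new function lies in $\cL(2Tw)$. Clipping its values at $4B^2$ gives all conclusions of Lemma \ref{lem:test}, with total weight $\lesssim\sqrt{|U|\log(2k)}$.

The proof of Theorem \ref{thm:main}(1) used independence only through that lemma. It therefore applies with $\eps\sqrt{\log(2k)}$ in place of $\eps$, including in the definitions of $M_u$ and $r_u$. \qed

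\end{document}
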